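# ON THE NUMBER OF SOLUTIONS OF CHANDRASEKHAR–TYPE EQUATIONS AND THEIR APPROXIMATION BY INEXACT TWO–STEP NEWTON–TYPE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the solutions of $x(s)=f(s)+\lambda x(s)\int_0^1K(s,t)x(t)\,dt$, where $f>0$ and $K$ are continuous, $K(s,t)+K(t,s)=1$, and $\lambda\neq0$ is real with $2\lambda\int f<1$. There are exactly two continuous solutions if the modulus of continuity of $K$ satisfies Osgood's condition, and no weaker condition on the modulus suffices. For discretizations with positive weights that satisfy the same inequality, all complex solutions are real and simple. Their number is $\sum_S(-1)^{\dim\ker K_S}$, summed over the principal submatrices of the kernel matrix. In the discrete case and in the Osgood case, each solution lies in an explicit convex set, from every point of which an inexact two–step Newton–type method converges to it, eventually quadratically.

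*2020 Mathematics Subject Classification.* 45G10, 65J15, 65H10, 52C35.

*Key words and phrases.* Chandrasekhar–type equation, number of solutions, Osgood condition, skew–symmetric matrix, inexact two–step Newton–type method.

## 1. Introduction

Our subject is the set of all solutions of the equation

$$x(s)=f(s)+\lambda\,x(s)\int_0^1K(s,t)\,x(t)\,dt, \tag{1.1}$$

where $f$ is continuous and positive, the albedo $\lambda\ne0$ is real, and the kernel satisfies

$$K(s,t)+K(t,s)=1. \tag{1.2}$$

Such equations come from radiative transfer and neutron transport [1], [7]. Argyros and Hilout [3, Example 3.1] consider continuous kernels satisfying (1.2) and

$$0<K(s,t)<1, \tag{1.3}$$

as an application of the inexact two–step Newton–type method (ITSNTM)

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-z_n\qquad(n\ge0) \tag{1.4}$$

for an equation $F(x)=0$. They then specialize to $K=s/(s+t)$, $f=1$, $\lambda=1/4$, and obtain one solution, unique in a ball. We return to the whole class of kernels and ask: *how many solutions are there, how does their number depend on the kernel, and can (ITSNTM) reach each of them?*

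For $K=s/(s+t)$ the count is classical, both for the integral equation [8], [12] and for its discretization [7], and it rests on explicit formulas special to that kernel. Existence, uniqueness and the number of solutions for related equations are discussed in [1], [2], [9], [16]. Monotone convergence of Newton's method to the minimal nonnegative solution of a quadratic system is treated in [14]. We claim no novelty for the existence of the smaller solution of (1.1), or for the upper bound two. We have not found in the literature a sharp condition for a general kernel to give two solutions, or a count for its discretizations.

The starting point is that, by (1.2), the mean of a solution solves a scalar quadratic equation. Once the mean is fixed, what remains is a complementarity–type problem with a skew–symmetric operator. Put $\Delta=1-2\lambda\int f$, with the integral replaced by the quadrature sum in the discrete case. For $\Delta>0$ we prove the following.

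- A discretization with positive weights has only real, simple solutions, and their number is $\sum_S(-1)^{\dim\ker K_S}$. This number does not depend on $\lambda$, $f$ or the weights (Theorem 2.3).
- For continuous $K$, equation (1.1) has exactly two solutions if $K$ has a modulus of continuity $\omega$ with $\int_0^1dt/\omega(t)=\infty$. For every other modulus, some kernel satisfying (1.2) and (1.3) gives only one when $f=1$ and $\lambda>0$ is small (Theorem 2.5). The lost solution survives as a measure (Theorem 2.4).
- In the discrete case, and in the continuous case with $\int_0^1 dt/\omega(t)=\infty$, an explicit choice of $z_n$ makes (ITSNTM) converge to each solution from every point of a convex set described by linear inequalities (Theorem 3.2).

The kernel $s/(s+t)$ is discontinuous at the origin. Our discrete results cover it at positive nodes, but our continuous results do not.

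Section 2 counts the solutions, Section 3 treats convergence, and Section 4 gives examples.

## 2. The number of solutions

We work in two settings.

**(C)** $T=[0,1]$, $\langle x\rangle=\int_0^1x(t)\,dt$, and $K$ is real and continuous on $T^2$.

**(D)** $T=\{1,\dots,N\}$, $\langle x\rangle=\sum_iw_ix_i$ with $w_i>0$ and $\sum_i w_i=1$, and $K$ is a real $N\times N$ matrix.

We always assume (1.2), $f>0$ and $\lambda\in\mathbb R\setminus\{0\}$. Condition (1.3) is used only where stated. Equip $C(T)$ with the max–norm, let $(\mathcal Kx)(s)=\langle K(s,\cdot)\,x\rangle$, and define

$$G(x)=1-\lambda\mathcal Kx,\qquad \Phi(x)=x\,G(x),\qquad F(x)=\Phi(x)-f,$$

$$e(x)=1-\lambda\langle x\rangle,\qquad \Delta=1-2\lambda\langle f\rangle .$$

A *solution* is a zero of $F$ in $C(T)$. Note that $\Delta\ne1$.

By (1.2), $\langle x\,\mathcal Kx'\rangle+\langle x'\mathcal Kx\rangle=\langle x\rangle\langle x'\rangle$ for all real or complex $x,x'$. Hence

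$$\langle x\,G(x')\rangle+\langle x'G(x)\rangle=\frac{1-e(x)\,e(x')}{\lambda}, \tag{2.1}$$

and in particular

$$e(x)^2=1-2\lambda\langle\Phi(x)\rangle. \tag{2.2}$$

**Lemma 2.1.** *The following hold in both settings.*

(a) *Every complex solution is free of zeros and satisfies $e(x)^2=\Delta$. So there is no real solution if $\Delta<0$.*

(b) *If $\Delta\ge0$, every complex solution is real. Two solutions with the same value of $e$, and the same sign at every point, coincide.*

(c) *If $x$ is real, $\Phi(x)>0$ and $e(x)\ne0$, then $F'(x)$ is invertible.*

*Proof.* Part (a) follows from $xG(x)=f>0$ and (2.2).

Let $x,x'$ be solutions with $e(x)=e(x')$. The right side of (2.1) equals $2\langle f\rangle$, and the left side equals $\langle f\,(x/x'+x'/x)\rangle$. Thus

$$\Big\langle f\,\frac{(x-x')^2}{x\,x'}\Big\rangle=0. \tag{2.3}$$

If $\Delta\ge0$, then $e(x)$ is real, so we may take $x'=\bar x$. The integrand is then $-4f\,(\operatorname{Im}x)^2/|x|^2$, so $x$ is real. If $xx'>0$, then (2.3) gives $x=x'$. This proves (b).

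For (c), let $h=F'(x)v=G(x)v-\lambda x\,\mathcal Kv$. Taking the means of $h$ and of $hv/x$ gives

$$e(x)\langle v\rangle=\langle h\rangle,\qquad \Big\langle\frac{G(x)}{x}\,v^2\Big\rangle=\Big\langle\frac{hv}{x}\Big\rangle+\frac\lambda2\,\langle v\rangle^2. \tag{2.4}$$

Since $G(x)/x>0$, the equation $h=0$ forces $v=0$. The operator $F'(x)$ is a compact perturbation of an invertible multiplication operator, so it is invertible. □

The next lemma contains the counting argument. For $S\subseteq\{1,\dots,N\}$, a subscript $S$ denotes the corresponding subvector or principal submatrix. The empty matrix counts as invertible. Products and inequalities of vectors are componentwise, and a dot denotes the scalar product.

We use the Euler characteristic with compact supports [5, Section 3.4]. It is a linear functional $\chi$ on the span of the indicator functions of convex polyhedra in $\mathbb R^N$. Its value is $1$ on a nonempty bounded closed polyhedron, $0$ on an unbounded closed polyhedron containing no line, and $(-1)^k$ on a $k$–dimensional affine subspace.

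**Lemma 2.2.** *Let $B$ be a real skew–symmetric $N\times N$ matrix, and let $q,h\in\mathbb R^N$ with $h>0$. The number of real solutions of*

$$p_i\,(q-Bp)_i=h_i\qquad(1\le i\le N) \tag{2.5}$$

*is*

$$\sum_{S:\ q_S\in\operatorname{range}B_S}(-1)^{|S|}. \tag{2.6}$$

*Proof.* Put $u(p)=q-Bp$. Skew–symmetry gives $p\cdot u(p)=q\cdot p$ and

$$p\cdot u(p')+p'\cdot u(p)=p\cdot u(p)+p'\cdot u(p'). \tag{2.7}$$

For $\sigma\in\{-1,1\}^N$ define

$$P_\sigma=\{p:\sigma p>0,\ \sigma u(p)>0\},\qquad Q_\sigma=\{p:\sigma p\ge0,\ \sigma u(p)\ge0\},$$

$$Z_\sigma=\{p\in Q_\sigma:q\cdot p=0\}.$$

Every real solution of (2.5) lies in exactly one $P_\sigma$. The set $Z_\sigma$ is a closed polyhedron containing no line. It consists of those $p\in Q_\sigma$ for which $p_iu_i(p)=0$ for all $i$.

*Step 1. If $P_\sigma\neq\emptyset$, it contains exactly one solution, and $Z_\sigma$ is nonempty and bounded.*

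Fix $p'\in P_\sigma$. By (2.7),

$$\sum_i|p_i|\,|u_i(p')|\le p\cdot u(p)+p'\cdot u(p')\qquad(p\in Q_\sigma). \tag{2.8}$$

In particular $Z_\sigma$ is bounded.

Consider the map $\Psi(p)=p\,u(p)$ from $P_\sigma$ to the open positive orthant. If $\Psi'(p)v=0$, then $\sum_i v_i^2u_i(p)/p_i=v\cdot Bv=0$, so $v=0$. Hence the image of $\Psi$ is open. By (2.8) it is also closed in the open orthant, so $\Psi$ is onto. Letting $h\to0$ and using (2.8) again, we obtain a point of $Z_\sigma$.

If $\Psi(p)=\Psi(p')=h$ with $p,p'\in P_\sigma$, then (2.7) reads $\sum_ih_i(p_i/p_i'+p_i'/p_i-2)=0$. Thus $p=p'$.

*Step 2. If $P_\sigma=\emptyset$, then $Z_\sigma$ is empty or unbounded.*

Changing the signs of coordinates preserves skew–symmetry, so we may assume $\sigma=\mathbf 1=(1,\dots,1)$. The convex set $\{u(p):p\ge0\}$ then misses the open positive orthant. By separation there is $v\ge0$, $v\neq0$, with $v\cdot u(p)\le0$ for all $p\ge0$. This means that $q\cdot v\le0$ and $Bv\le0$.

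If $p\in Z_\sigma$ and $t\ge0$, then $p+tv\in Q_\sigma$ and $q\cdot(p+tv)\le0$. Since $q\cdot p=p\cdot u(p)\ge0$ throughout $Q_\sigma$, we get $p+tv\in Z_\sigma$.

*Step 3. The count.*

By Steps 1 and 2, the number of solutions is $\sum_\sigma\chi(1_{Z_\sigma})$. Let

$$W_S=\{p:\ u_i(p)=0\ \text{for } i\in S,\quad p_i=0\ \text{for } i\notin S\}.$$

We claim that

$$\sum_\sigma1_{Z_\sigma}=\prod_{i=1}^N\big(1_{\{p_i=0\}}+1_{\{u_i(p)=0\}}\big)=\sum_S1_{W_S}. \tag{2.9}$$

Indeed, if some $p_iu_i(p)\ne0$, all three expressions vanish at $p$. Otherwise, there are two admissible choices of $\sigma_i$ when $p_i=u_i(p)=0$, and one in the remaining cases. This gives the first equality, and expanding the product gives the second.

The set $W_S$ is nonempty exactly when $q_S\in\operatorname{range}B_S$. It is then an affine subspace of dimension $\dim\ker B_S$. This dimension has the parity of $|S|$, because a skew–symmetric matrix has even rank. Applying $\chi$ to (2.9) gives (2.6). □

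We can now count the solutions of the discrete equation.

**Theorem 2.3.** *In setting* (D), *define*

$$n(K)=\sum_{S\subseteq\{1,\dots,N\}}(-1)^{\dim\ker K_S}. \tag{2.10}$$

(a) *If $\Delta>0$, there are exactly $n(K)$ complex solutions. All are real, and $F'$ is invertible at each of them.*

(b) *If $\Delta=0$, there are exactly $n(K)/2$ complex solutions, and all are real.*

(c) *If $\Delta<0$, there is no real solution.*

*Moreover, if $\Delta\ge0$ and $\varepsilon=\pm1$, exactly one solution with $e(x)=\varepsilon\sqrt\Delta$ has all its components of the same sign. This sign is positive when $\lambda>0$.*

*Proof.* In view of Lemma 2.1, it remains to count the real solutions with $e(x)=\varepsilon\sqrt\Delta$, where $\Delta\ge0$. Put $c=(1+\varepsilon\sqrt\Delta)/2$. Then $c(1-c)=\lambda\langle f\rangle/2$, so $c\ne0$. Define

$$A_{ij}=K_{ij}-\tfrac12,\qquad B=(\operatorname{sign}\lambda)A,\qquad p_i=\frac{|\lambda|w_ix_i}{c},\qquad h_i=\frac{|\lambda|w_if_i}{c^2}.$$

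The matrices $A$ and $B$ are skew–symmetric, and

$$G(x)=\frac{1+e(x)}2\,\mathbf 1-c\,Bp .$$

So, when $e(x)=2c-1$, the equation $F(x)=0$ is (2.5) with $q=\mathbf 1$. Conversely, a solution of (2.5) with $q=\mathbf 1$ satisfies $\sum p_i=\sum h_i$. This gives $\langle x\rangle=\langle f\rangle/c$, and hence $e(x)=2c-1$.

Call $S$ *good* if $\mathbf 1_S\in\operatorname{range}A_S$. By Lemma 2.2, the number of solutions with $e(x)=\varepsilon\sqrt\Delta$ is $\sum_{S\text{ good}}(-1)^{|S|}$.

Since $v\cdot K_Sv=\frac12(\mathbf 1_S\cdot v)^2$, we have

$$\ker K_S=\ker A_S\cap\mathbf 1_S^{\perp},\qquad \operatorname{range}A_S=(\ker A_S)^\perp.$$

Thus $\dim\ker K_S$ equals $\dim\ker A_S$ when $S$ is good, and is smaller by one otherwise. Using $\sum_S(-1)^{|S|}=0$, we obtain

$$n(K)=\sum_{S\text{ good}}(-1)^{|S|}-\sum_{S\text{ not good}}(-1)^{|S|}=2\sum_{S\text{ good}}(-1)^{|S|}.$$

This proves (a) and (b).

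Finally, $P_{\mathbf 1}$ contains all small positive vectors, so Step 1 gives exactly one solution $p>0$. No solution has $p<0$, because $\sum p_i>0$. The corresponding $x$ has the sign of $c$, and $c>0$ when $\lambda>0$. □

We pass to the integral equation. For a finite Borel measure $\mu$ on $[0,1]$, write $(\mathcal K\mu)(s)=\int K(s,t)\,d\mu(t)$.

**Theorem 2.4.** *In setting* (C), *let $\Delta\ge0$ and $\varepsilon=\pm1$.*

(a) *There is a finite measure $\mu$, nonnegative or nonpositive, such that*

$$(1-\lambda\mathcal K\mu)\,\mu=f\,ds,\qquad 1-\lambda\,\mu([0,1])=\varepsilon\sqrt\Delta. \tag{2.11}$$

*The function $g_\varepsilon=1-\lambda\mathcal K\mu$ is the same for all such $\mu$, and $1/g_\varepsilon$ is integrable.*

(b) *A solution with $e(x)=\varepsilon\sqrt\Delta$ exists if and only if $g_\varepsilon$ has no zero. It is then $f/g_\varepsilon$. Under* (1.3), *$g_{+1}$ has no zero.*

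(c) *Let $\Delta>0$. Discretize* (1.1) *by quadrature rules with positive weights of sum $1$ that converge for every continuous function. For large $N$, let $x^N$ be the solution of constant sign that Theorem 2.3 associates with $\varepsilon$. If $g_\varepsilon$ has no zero, the maximal difference between $x^N$ and $f/g_\varepsilon$ at the nodes tends to $0$. Otherwise $\|x^N\|\to\infty$.*

*Proof.* Let $\nu_N=\sum_jw_j\delta_{s_j}$ be rules as in (c) for which $\Delta_N=1-2\lambda\int f\,d\nu_N\ge0$. Such rules exist even when $\Delta=0$. It suffices to take $w_j=1/N$ and to choose $s_j$ in the $j$-th interval of length $1/N$, at a point where $f$ equals its average over that interval.

Put $\mu_N=\sum_jw_jx_j^N\delta_{s_j}$ and $g_N=1-\lambda\mathcal K\mu_N$. Then $g_N\mu_N=f\nu_N$. The measures $\mu_N$ have constant sign and bounded mass $(1-\varepsilon\sqrt{\Delta_N})/\lambda$. So every subsequence has a further subsequence converging weakly to a measure $\mu$ of constant sign. Along it, $g_N\to1-\lambda\mathcal K\mu$ uniformly, because the $g_N$ are equicontinuous. Hence $\mu$ satisfies (2.11).

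Now let $\mu$ be any measure of constant sign satisfying (2.11), and let $g=1-\lambda\mathcal K\mu$. Its mass is prescribed and nonzero, so its sign $\sigma$ is prescribed too. By (2.11), the zero set of $g$ has Lebesgue measure zero, and $\mu=(f/g)\,ds$ outside that set. Therefore

$$\sigma g\ge0\ \text{ on }[0,1],\qquad |\mu|\ge\frac f{|g|}\,ds.$$

In particular $1/g$ is integrable.

Let $\mu',g'$ be a second such pair. Identity (2.1) holds for measures by Fubini's theorem, and it gives

$$2\langle f\rangle=\int g\,d\mu'+\int g'\,d\mu\ \ge\ \int_0^1f\Big(\frac g{g'}+\frac{g'}g\Big)ds .$$

Hence $g=g'$, which proves (a).

If $g_\varepsilon$ has no zero, then $\mu=(f/g_\varepsilon)\,ds$, so $f/g_\varepsilon$ is a solution. Conversely, a solution $x$ with $e(x)=\varepsilon\sqrt\Delta$ has constant sign, and $x\,ds$ satisfies (2.11). Thus $g_\varepsilon=f/x$ has no zero.

Assume (1.3) and $\varepsilon=1$. Then $\mu\ge0$. If $\lambda<0$, we have $g_{+1}\ge1$. If $\lambda>0$, then $\lambda\mu([0,1])\le1$, so $g_{+1}\ge1-\max K>0$. This proves (b).

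By the uniqueness in (a), the whole sequence $g_N$ converges uniformly to $g_\varepsilon$. Since $x_j^N=f(s_j)/g_N(s_j)$ and the nodes become dense, (c) follows. □

A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,1]$ with $\omega(0)=0$. We say that $K$ *has modulus* $\omega$ if

$$|K(s,t)-K(s',t)|\le\omega(|s-s'|)\qquad\text{for all } s,s',t.$$

Osgood's condition is

$$\int_0^1\frac{dt}{\omega(t)}=\infty. \tag{2.12}$$

It holds for Lipschitz kernels, and it fails for $\omega(t)=t^\alpha$ with $0<\alpha<1$.

**Theorem 2.5.** *Consider setting* (C), *and let $\omega$ be a modulus.*

(a) *Assume* (2.12), *and let $K$ have modulus $\omega$. Then* (1.1) *has exactly two real continuous solutions if $\Delta>0$, one if $\Delta=0$, and none if $\Delta<0$.*

(b) *Assume that* (2.12) *fails. Then there is a kernel with modulus $\omega$, satisfying* (1.2) *and* (1.3), *for which* (1.1) *with $f=1$ has exactly one continuous solution for all sufficiently small $\lambda>0$.*

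*Proof.* (a) Let $\Delta\ge0$, and suppose $g_\varepsilon(s_0)=0$. Then $|g_\varepsilon(s)|\le C\,\omega(|s-s_0|)$ for some constant $C$. By (2.12), this contradicts the integrability of $1/g_\varepsilon$. The assertion now follows from Theorem 2.4(b) and Lemma 2.1(a).

(b) Let $\psi=\kappa\omega$, where $0<\kappa\le1$ and $\kappa\,\omega(1)<1/2$. Set

$$K(s,t)=\tfrac12+\psi(t)-\psi(s),\qquad I=\int_0^1\frac{ds}{\psi(s)}\in(2,\infty). \tag{2.13}$$

This kernel satisfies (1.2) and (1.3). It has modulus $\omega$, since $\omega$ is subadditive.

Let $0<\lambda\le1/I$, so that $\Delta>0$. By Theorem 2.4(b), there is exactly one solution with $e(x)>0$. Suppose $x$ is a solution with $e(x)<0$, and put $m=\langle x\rangle>1/\lambda$. Then $x>0$, and

$$\frac1{x}=G(x)=G(x)(0)+\lambda m\psi>\lambda m\psi .$$

Integration gives $\lambda m^2<I$. But $\lambda m^2>1/\lambda\ge I$, a contradiction. □

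**Remark 2.6.** (a) By Theorem 2.3 and (2.10), $2\le n(K)\le2^N$. The upper bound is attained exactly when all principal minors of $K$ are nonzero.

(b) Steps 1 and 2 of Lemma 2.2 are standard arguments for monotone complementarity problems [11]. O'Leary [13] showed that $p\,(Mp)=h$ has one solution in each orthant when $M$ is symmetric positive definite and $h>0$. In the skew–symmetric case some orthants contain no solution, and Step 3 counts those that contain one.

(c) Take $B=\begin{pmatrix}0&-C^T\\ C&0\end{pmatrix}$ and $q=(0,b)$. Then (2.5) describes the critical points of a product of positive powers of the affine functions $\xi_j$ and $(b-C\xi)_i$. In that case the number of solutions is known from the theorems of Varchenko [17] and Zaslavsky [18] on bounded regions of hyperplane arrangements. Lemma 2.2 extends this count to every skew–symmetric matrix.

(d) Let $\hat A=\begin{pmatrix}0&\mathbf 1^T\\-\mathbf 1&A\end{pmatrix}$. Bordering $A_S$ in this way leaves its rank unchanged if $S$ is good, and raises it by $2$ otherwise. Hence

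$$n(K)=\sum_{S\subseteq\{0,\dots,N\}}(-1)^{|S|}\operatorname{rank}\hat A_S.$$

This is the derivative at $t=0$ of the interlace polynomial $\sum_S(t-1)^{\dim\ker\hat A_S}$ of [6].

## 3. Convergence analysis of (ITSNTM)

Throughout this section we assume

**(H)** either setting (D), or setting (C) with a kernel that has a modulus satisfying (2.12).

For $\varepsilon=\pm1$ and a continuous $\sigma:T\to\{-1,1\}$, define the *cell*

$$\Omega(\sigma,\varepsilon)=\{x\in C(T):\ \sigma x>0,\quad \sigma G(x)>0,\quad \varepsilon\,e(x)>0\}.$$

Cells are open and convex, and they do not depend on $f$. If $\Delta>0$, every solution lies in a cell. We first need a uniform bound on the inverse of the derivative.

**Lemma 3.1.** *Assume* (H). *For $0<c\le1$, let*

$$\mathcal B_c=\{x\in C(T):\ c\le\Phi(x)\le1/c,\quad |e(x)|\ge c\}.$$

*Then there is $\beta<\infty$ such that $\|F'(x)^{-1}\|\le\beta$ for all $x\in\mathcal B_c$.*

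*Proof.* All constants below are independent of $x\in\mathcal B_c$. By (2.2), $e(x)$ is bounded.

Only finitely many sign patterns occur in $\mathcal B_c$. Fix one element $x'\in\mathcal B_c$ for each of them. If $x$ has the sign pattern of $x'$, both integrands on the left of (2.1) are positive. Hence $\langle|x|\rangle\le C$.

In setting (D), this bounds $\|x\|$. In setting (C), put $\gamma=\min|G(x)|$. Integrating over an interval of length $1/2$ that ends at a minimum point of $|G(x)|$, we get

$$C\ge\langle|x|\rangle\ge c\int_0^{1/2}\frac{dt}{\gamma+|\lambda|\,C\,\omega(t)}.$$

By (2.12), $\gamma$ is bounded away from zero. So $\|x\|\le1/(c\gamma)$ is again bounded.

It follows that $G(x)$ is bounded as well. Since $xG(x)\ge c$, there is $R$ such that $|x|$ and $|G(x)|$ take their values in $[1/R,R]$.

Let $h=F'(x)v$ and $\|v\|_2=\langle v^2\rangle^{1/2}$. By (2.4), $|\langle v\rangle|\le\|h\|/c$ and

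$$R^{-2}\|v\|_2^2\le R\,\|h\|\,\|v\|_2+\frac{|\lambda|}{2c^2}\,\|h\|^2 .$$

Thus $\|v\|_2\le C'\|h\|$. Finally, $v=(h+\lambda x\,\mathcal Kv)/G(x)$ gives

$$\|v\|\le R\,\big(1+|\lambda|\,R\,C'\max|K|\big)\,\|h\|.$$

Together with Lemma 2.1(c), this proves the lemma. □

**Theorem 3.2.** *Assume* (H) *and $\Delta>0$. Choose $\delta>0$ with $\delta<\min f$ and $2|\lambda|\delta<\Delta$. In* (1.4), *put*

$$d_n=y_n-x_n,\qquad r_n=\|F(x_n)\|,\qquad \rho_n=\|\lambda\,d_n\,\mathcal Kd_n\|,$$

$$\tau_n=\min\Big\{1,\ \frac{\min\{\delta,\,r_n/2\}}{\rho_n}\Big\},\qquad z_n=(1-\tau_n)\,d_n, \tag{3.1}$$

*with $\tau_n=1$ if $\rho_n=0$.*

*Then every nonempty cell contains exactly one solution $x^\star$. For every $x_0$ in that cell, the sequence $\{x_n\}$ is well defined, stays in the cell, and converges to $x^\star$. Moreover,*

$$r_{n+1}\le(1-\tau_n/2)\,r_n\quad(n\ge0),\qquad \inf_n\tau_n>0. \tag{3.2}$$

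*For all large $n$ we have $z_n=0$ and $\|x_{n+1}-x^\star\|\le C\|x_n-x^\star\|^2$, with $C$ independent of $n$.*

*Proof.* By (2.2) and the choice of $\delta$, we can take $c\in(0,1]$ so small that the convex set

$$\mathcal U=\{u\in C(T):\ c\le u\le1/c,\quad 1-2\lambda\langle u\rangle\ge c^2\}$$

contains $\Phi(x_0)$ and the closed ball of radius $\delta$ about $f$. By (2.2), $\Phi^{-1}(\mathcal U)=\mathcal B_c$. Let $\beta$ be given by Lemma 3.1.

Suppose that $x_n$ lies in $\mathcal B_c$ and in the cell of $x_0$. Then $d_n$ exists and $\|d_n\|\le\beta r_n$. Since $\Phi$ is quadratic,

$$\Phi(x_n+\tau d_n)=(1-\tau)\,\Phi(x_n)+\tau\,\big(f-\tau\lambda\,d_n\mathcal Kd_n\big). \tag{3.3}$$

For $0\le\tau\le\tau_n$ we have $\tau\rho_n\le\delta$, so the right side belongs to $\mathcal U$. Thus the segment from $x_n$ to $x_{n+1}=x_n+\tau_nd_n$ lies in $\mathcal B_c$. None of $x(s)$, $G(x)(s)$ and $e(x)$ vanishes along it, so $x_{n+1}$ lies in the same cell. By induction, the whole sequence is defined.

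From (3.3) and $\tau_n\rho_n\le r_n/2$ we get

$$r_{n+1}\le(1-\tau_n)\,r_n+\tau_n^2\rho_n\le(1-\tau_n/2)\,r_n.$$

Also $\rho_n\le\ell r_n^2$, where $\ell=|\lambda|\beta^2\max|K|$. We may assume $r_0>0$, and then

$$\tau_n\ge\min\Big\{1,\ \frac{\delta}{\ell r_0^2},\ \frac1{2\ell r_0}\Big\}.$$

This proves (3.2).

Consequently $r_n\to0$ geometrically and $\sum\|d_n\|<\infty$. So $x_n$ converges to a solution $x^\star$. This solution lies in $\mathcal B_c$ and in the closure of the cell, hence in the cell. It is the only solution there, by Lemma 2.1.

Once $\ell r_n^2\le\min\{\delta,r_n/2\}$, we have $\tau_n=1$. Then

$$x_{n+1}-x^\star=-\lambda\,F'(x_n)^{-1}\big[(x_n-x^\star)\,\mathcal K(x_n-x^\star)\big],$$

which gives the last estimate with $C=|\lambda|\beta\max|K|$. □

**Remark 3.3.** (a) Under (1.3), the two solutions of constant sign are reached from constant starting points $x_0=\theta/\lambda$, chosen as follows.

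| | $e(x^\star)=\sqrt\Delta$ | $e(x^\star)=-\sqrt\Delta$ |
|---|---|---|
| $\lambda>0$ | $0<\theta<1$ | $1<\theta<1/\max K$ |
| $\lambda<0$ | $\theta<0$ | $\theta>1/\min K$ |

In setting (D), a starting point for any other solution is obtained by solving the linear inequalities that define its cell.

(b) The correction (3.1) has the form suggested in [3, Remark 2.4(f)], with a variable coefficient. Only finitely many $z_n$ are nonzero, so the hypothesis $\|z_n\|\le a\|d_n\|^{1+b}$ of [3] holds with $b=1$ and some $a$. No smallness of $F(x_0)$ is required.

(c) Damping rules of this kind are well known [4], [15]. They need a uniform bound on $F'(x)^{-1}$, which here is supplied by Lemma 3.1.

## 4. Special cases and applications

**Example 4.1.** Let $K$ have the form (2.13), and let $f=1$. For a measure $\mu$ of mass $m$, the function $1-\lambda\mathcal K\mu$ differs from $\lambda m\psi$ by a constant. Suppose that

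$$m-\tfrac12\lambda m^2=1,\qquad(\alpha+\lambda m\psi)\,\mu=ds$$

for some constant $\alpha$. Integrating against $\mu$ shows that this constant difference is $\alpha$. Hence $\mu$ satisfies the first equation in (2.11).

Take $\lambda=1/4$, as in [3], so that $m=4\pm2\sqrt2$. For the Lipschitz kernel given by $\psi(s)=s/4$, the two solutions are

$$x(s)=\frac{16}{m}\Big(s+\frac1{\exp(m^2/16)-1}\Big)^{-1}.$$

**Example 4.2.** Now let $\psi(s)=\sqrt s/4$, $f=1$, $0<\lambda<1/2$, and $m=(1+\sqrt\Delta)/\lambda$. As $\alpha$ runs over $(0,\infty)$, the integral $\int_0^1(\alpha+\lambda m\psi)^{-1}ds$ decreases from $8/(\lambda m)$ to $0$. So the second continuous solution exists if and only if $\lambda m^2<8$, that is, if and only if $\lambda>8/25$.

At $\lambda=1/4$ it is replaced by the measure

$$\mu=\frac{16\,ds}{(4+2\sqrt2)\sqrt s}+(10\sqrt2-12)\,\delta_0 .$$

Nevertheless, every discretization in setting (D) has two positive solutions at this value of $\lambda$. By Theorem 2.4(c), one of them becomes unbounded as the rule is refined. The mechanism in this example is the same as the condensation in Kingman's model of selection and mutation [10].

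**Example 4.3.** We evaluate (2.10) for three matrices.

(a) Let $K_{ij}=s_i/(s_i+s_j)$, with distinct positive nodes. All principal minors are positive multiples of Cauchy determinants, so $n(K)=2^N$. This agrees with the classical discrete ordinate solution [7].

(b) Let $K_{ij}\in\{0,1\}$ for $i\ne j$, so that $K$ describes an arbitrary tournament. Then $2K$ is congruent to the identity modulo $2$. All principal minors are therefore nonzero, and again $n(K)=2^N$. For $\lambda>0$ and $\Delta>0$, two of these solutions are positive and the other $2^N-2$ change sign.

(c) Take the kernel (2.13) at nodes where $\psi$ has distinct values. Then $\dim\ker K_S=\max\{|S|-2,0\}$, and

$$n(K)=1+N+\sum_{k\ge2}(-1)^k\binom Nk=2N .$$
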